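\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\Ci}{C_\infty}
\newcommand{\wC}{\widehat{C}_T}
\newcommand{\AL}{\widehat{A}_{\mathrm{L}}}
\newcommand{\AD}{\widehat{A}_{\mathrm{D}}}
\newcommand{\kk}{\mathfrak{k}_\infty}
\newcommand{\KK}{\mathfrak{K}_\infty}
\newcommand{\mm}{\mathfrak{m}_\infty}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{On a short proof of the oracle inequalities for Lasso and Dantzig drift estimators in the Ornstein-Uhlenbeck model}
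\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the restricted eigenvalue property and of the Lasso and Dantzig oracle inequalities that Cio\l{}ek, Marushkevych and Podolskij \cite{CMP20} obtained for a high dimensional Ornstein-Uhlenbeck process. By time reversal, the error of the empirical covariance matrix is exactly the sum of a forward and a backward martingale. The exponential martingale inequality, which is needed for the noise term in any case, therefore controls the covariance as well. The argument uses neither Malliavin calculus nor Gaussian concentration theorems nor nets of the sphere. It requires a shorter observation time than \cite{CMP20}, and the drift need not be diagonalisable.
\end{abstract}

\section{Introduction}\label{sec1}

Penalised estimation for diffusions with many components has developed quickly in recent years. The theory now covers discrete observations \cite{APP24,DJ26}, L\'evy noise \cite{DS24} and fractional noise \cite{MW26}. Its reference model is the $d$-dimensional Ornstein-Uhlenbeck process
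\begin{equation}\label{OU}
dX_t=-A_0X_t\,dt+dW_t,
\end{equation}
where $W$ is a standard Brownian motion and a sparse matrix $A_0$ is to be recovered from a stationary path $(X_t)_{t\in[0,T]}$. Ga\"iffas and Matulewicz \cite{GM19} analysed the Lasso under a concentration hypothesis on the empirical covariance matrix $\wC$, which they verified for symmetric $A_0$. Cio\l{}ek, Marushkevych and Podolskij \cite{CMP20} removed this hypothesis. They proved the \textit{restricted eigenvalue property} for every stable diagonalisable $A_0$ and deduced oracle inequalities for the Lasso and Dantzig estimators.

The proof in \cite{CMP20} has three stages. The deviation of $\wC$ from its mean $\Ci$ in a fixed direction is bounded by a Malliavin calculus inequality of \cite{NV09}. This bound is made uniform over a cone by three lemmas of \cite{BM15} on nets and convex hulls of sparse vectors. The estimators are then treated along the lines of \cite{BRT09}. Two later papers are closest to ours. Dexheimer and Strauch \cite{DS24} avoid the cones by controlling the whole spectrum of $\wC$, and obtain an oracle inequality with leading constant one. They take the first stage as an assumption and quote \cite{CMP20} for the Gaussian case. Marushkevych and Wallbrink \cite{MW26} allow fractional noise and Jordan blocks. They derive the first stage from norm estimates for a Gaussian operator representation and follow it with a covering argument.

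Our goal is a simpler proof of the theorems of \cite{CMP20}, with their explicit constants; they are restated in Theorem \ref{CMP}. We replace the first stage by the identity
\[
\wC-\Ci=\Ci(\ep_T+\widetilde\ep_T),
\]
where $\ep_T=T^{-1}\int_0^T dW_tX_t^\top$ is the usual noise term of the Lasso and $\widetilde\ep_T$ is the same quantity for the path run backwards. In a direction $v$, the brackets of both martingales are a multiple of $v^\top\wC v$, which is the quantity we want to bound. Concentration then follows in a few lines. The second stage reduces to a union bound over averages of signed coordinate vectors and the computation of one expectation. In the third stage we treat the Dantzig estimator directly, without passing through the Lasso and the size of its support.

The devices we use are known in other settings. The identity is a forward-backward martingale decomposition in the sense of Lyons and Zheng \cite{LZ88}; see Wu \cite{W99} for non-reversible processes, and \cite{W00} for deviation bounds that involve only the symmetrised dynamics. The averaging step is Maurey's empirical method \cite{P81}, as used in Oliveira's transfer principle \cite[Lemma 5.1]{O13}. The deterministic arguments follow \cite{KLT11,DS24} for the Lasso and \cite{CT07,BRT09} for the Dantzig estimator. Our contribution is the observation that the decomposition is explicit and self-bounding for $\wC$, and the proof that results from it. We do not attempt the sharper logarithmic factors that \cite{DS24} obtain in the rate and \cite{MW26} in the observation time.

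Section \ref{sec2} introduces the model and the estimators. Section \ref{sec3} contains the probabilistic part of the proof and Section \ref{sec4} the deterministic part. The comparison with the constants of \cite{CMP20} is deferred to Section \ref{sec5}.

\section{The model, notation and estimators}\label{sec2}

\subsection{Notation}
For a vector or a matrix, $\|\cdot\|_p$ is the entrywise $l_p$-norm and $\|\cdot\|_0$ counts the non-zero entries. We write $e_1,\dots,e_d$ for the standard basis of $\R^d$, $\id$ for the identity matrix, $\langle U,V\rangle_{\mathrm F}=\tr(U^\top V)$ and $a\wedge b=\min(a,b)$. For $\R^d$-valued processes we put $\langle X,Y\rangle_{L^2}=T^{-1}\int_0^TX_t^\top Y_t\,dt$.

Let $\de_{|S}$ be the restriction of a matrix $\de$ to the support $S$ of a matrix $A$. The triangle and Cauchy-Schwarz inequalities give
\begin{equation}\label{l1}
\|A\|_1-\|A+\de\|_1\le 2\|\de_{|S}\|_1-\|\de\|_1\le 2\sqrt{\|A\|_0}\,\|\de\|_2-\|\de\|_1 .
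\end{equation}

\subsection{The setting}
We call a matrix \textit{stable} if all its eigenvalues have positive real part. Throughout, $A_0$ is stable and $X$ is the stationary solution of \eqref{OU}. Thus $X$ is a continuous centred Gaussian process with
\begin{equation}\label{cov}
\E[X_{u+t}X_u^\top]=e^{-tA_0}\Ci\quad(t\ge0),\qquad \Ci=\int_0^\infty e^{-tA_0}e^{-tA_0^\top}dt,
\end{equation}
and $\Ci$ is the unique solution of the Lyapunov equation
\begin{equation}\label{lyap}
A_0\Ci+\Ci A_0^\top=\id .
\end{equation}
Let $\kk$ and $\KK$ be the smallest and largest eigenvalues of $\Ci$, and let $\mm=\max_j\Ci^{jj}=\|\Ci\|_\infty$. Then $0<\kk\le\mm\le\KK$. We set
\[
\wC=\frac1T\int_0^TX_tX_t^\top dt,\qquad \ep_T=\frac1T\int_0^TdW_t\,X_t^\top ,
\]
so that $\langle UX,VX\rangle_{L^2}=\langle U\wC,V\rangle_{\mathrm F}$ for $U,V\in\R^{d\times d}$.

We use two textbook facts from stochastic calculus \cite[Chapter IV]{RY99}. First, It\^o integrals of continuous adapted processes and quadratic covariations are limits in probability of their Riemann sums. Second, a continuous local martingale $M$ with $M_0=0$ satisfies
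\begin{equation}\label{expm}
\E\exp\Big(\theta M_T-\frac{\theta^2}{2}\langle M\rangle_T\Big)\le1,\qquad\theta\in\R .
\end{equation}
For $a,b>0$, Markov's inequality with $\theta=\pm a/b$ turns this into
\begin{equation}\label{bern}
\P\big(|M_T|\ge a,\ \langle M\rangle_T\le b\big)\le2\exp\big(-a^2/(2b)\big).
\end{equation}

\subsection{The two estimators}
The normalised negative log-likelihood and its gradient are
\[
\LT(A)=\frac1T\int_0^T(AX_t)^\top dX_t+\frac12\|AX\|_{L^2}^2,\qquad
\nabla\LT(A)=(A-A_0)\wC+\ep_T .
\]
Given $\la>0$, the Lasso and Dantzig estimators are any matrices
\[
\AL\in\argmin_{A}\big\{\LT(A)+\la\|A\|_1\big\},\qquad
\AD\in\argmin_{A}\big\{\|A\|_1:\ \|\nabla\LT(A)\|_\infty\le\la\big\}.
\]

\section{Martingale bounds for the stochastic terms}\label{sec3}

\subsection{Time reversal and the restricted eigenvalue property}
We begin with the identity on which the proof rests.

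\begin{lem}\label{rev}
Let $Y_t=X_{T-t}$ for $t\in[0,T]$. There is a standard Brownian motion $\widetilde W$ in the filtration of $Y$ such that, almost surely,
\[
\wC-\Ci=\Ci(\ep_T+\widetilde\ep_T),\qquad\text{where}\quad\widetilde\ep_T=\frac1T\int_0^Td\widetilde W_t\,Y_t^\top .
\]
\end{lem}

\begin{proof}
The matrix $\widetilde A=\Ci A_0^\top\Ci^{-1}$ is stable, and \eqref{lyap} gives
\[
\widetilde A\Ci+\Ci\widetilde A^\top=\id,\qquad A_0+\widetilde A=\Ci^{-1}.
\]
By the first equation, the stationary Ornstein-Uhlenbeck process with drift matrix $\widetilde A$ has covariance function $e^{-t\widetilde A}\Ci=\Ci e^{-tA_0^\top}$. By \eqref{cov} this is also the covariance function of $Y$, so the two centred Gaussian processes have the same law. Hence $\widetilde W_t=Y_t-Y_0+\int_0^t\widetilde AY_u\,du$ is a Brownian motion in the filtration of $Y$. Since $X$ and $Y$ have the same empirical covariance matrix, the second equation yields
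\[
\int_0^TdX_t\,X_t^\top+\int_0^TdY_t\,Y_t^\top=T\big(\ep_T+\widetilde\ep_T-\Ci^{-1}\wC\big).
\]
Put $t_k=kT/N$ and $\Delta_k=X_{t_{k+1}}-X_{t_k}$. The left side is the limit in probability, as $N\to\infty$, of
\[
\sum_{k=0}^{N-1}\Delta_kX_{t_k}^\top-\sum_{k=0}^{N-1}\Delta_kX_{t_{k+1}}^\top=-\sum_{k=0}^{N-1}\Delta_k\Delta_k^\top .
\]
It therefore equals $-T\,\id$, which is the assertion.
\end{proof}

\begin{prop}\label{conc}
For all $v\in\R^d$ and $x>0$,
\[
\P\Big(|v^\top(\wC-\Ci)v|>x\,v^\top(\wC+\Ci)v\Big)\le2\exp\Big(-\frac{Tx^2}{2\KK}\Big).
\]
\end{prop}

\begin{proof}
We may assume that $v^\top\Ci v=1$, so that $\|\Ci v\|_2^2\le\KK$. Put $q=v^\top\wC v$ and
\[
M_t=\int_0^t(v^\top X_u)(\Ci v)^\top dW_u,\qquad
\widetilde M_t=\int_0^t(v^\top Y_u)(\Ci v)^\top d\widetilde W_u .
\]
Lemma \ref{rev} gives $M_T+\widetilde M_T=T(q-1)$, and both brackets at time $T$ equal $T\|\Ci v\|_2^2\,q\le T\KK q$. Apply \eqref{expm} to $M$ and to $\widetilde M$, each in its own filtration. By the Cauchy-Schwarz inequality, the geometric mean of the two exponentials also has expectation at most one. Hence
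\[
\E\exp\Big(\frac T2\big(\theta(q-1)-\theta^2\KK q\big)\Big)\le1,\qquad\theta\in\R.
\]
For $\theta=\pm x/\KK$ the exponent exceeds $Tx^2/(2\KK)$ on the event $\{\pm(q-1)>x(q+1)\}$. Markov's inequality concludes the proof.
\end{proof}

We can now prove the restricted eigenvalue property. For $R\ge1$ and $\epsilon_0\in(0,1)$ define
\[
T_*(\epsilon_0,R)=162\,\KK\Big(11\,\frac{\mm}{\kk}\,(R\wedge d)\log(2d)+\log\frac2{\epsilon_0}\Big).
\]

\begin{theo}\label{RE}
If $T\ge T_*(\epsilon_0,R)$, then with probability at least $1-\epsilon_0$ we have $\max_j\wC^{jj}\le\frac54\mm$ and
\begin{equation}\label{re}
\|VX\|_{L^2}^2\ge\frac34\,\kk\|V\|_2^2\quad\text{for all }V\in\R^{d\times d}\text{ with }\|V\|_1^2\le R\|V\|_2^2 .
\end{equation}
\end{theo}

\begin{proof}
Put $r=R\wedge d$ and $n=\lceil9r\mm/\kk\rceil+1\le11r\mm/\kk$. Let $\mathcal N$ be the set of averages of $n$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, repetitions allowed. It contains every $e_j$ and has at most $(2d)^n$ elements. By Proposition \ref{conc} with $x=1/9$, the event
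\begin{equation}\label{finite}
\tfrac45\,z^\top\Ci z\le z^\top\wC z\le\tfrac54\,z^\top\Ci z\qquad\text{for all }z\in\mathcal N
\end{equation}
fails with probability at most $2(2d)^n\exp(-T/(162\KK))\le\epsilon_0$. Fix a path for which it holds. Then $\wC^{jj}\le\frac54\mm$, and the matrix $B=\wC-\frac45\Ci$ satisfies $B^{jj}\le\frac9{20}\mm$ and $z^\top Bz\ge0$ for $z\in\mathcal N$.

Given $v\in\R^d$ with $\|v\|_1=1$, draw $\xi_1,\dots,\xi_n$ independently, each equal to $\sign(v_j)e_j$ with probability $|v_j|$. They have mean $v$, and their average $z$ lies in $\mathcal N$. Taking the expectation over the draws only, we get
\[
0\le n\,\E_\xi[z^\top Bz]=(n-1)\,v^\top Bv+\sum_{j=1}^d|v_j|B^{jj}\le(n-1)\,v^\top Bv+\frac9{20}\mm .
\]
By homogeneity and the choice of $n$, it follows that
\[
v^\top\wC v\ge\frac45\,\kk\|v\|_2^2-\frac{\kk}{20r}\|v\|_1^2\qquad\text{for all }v\in\R^d .
\]
Sum this over the rows $v^1,\dots,v^d$ of a matrix $V$ as in \eqref{re}. Since $\sum_i\|v^i\|_1^2\le\|V\|_1^2\wedge(d\|V\|_2^2)\le r\|V\|_2^2$ and $\frac45-\frac1{20}=\frac34$, we obtain \eqref{re}.
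\end{proof}

\subsection{The noise term and the final event}
From now on the tuning parameter satisfies
\begin{equation}\label{lam}
\la\ge\sqrt{\frac{8\mm\log(2d^2/\epsilon_0)}{T}} .
\end{equation}

\begin{cor}\label{event}
Let $\mathcal E(R)$ be the event that \eqref{re} holds and $\|\ep_T\|_\infty\le\frac45\la$. If $T\ge T_*(\epsilon_0/2,R)$ and \eqref{lam} holds, then $\P(\mathcal E(R))\ge1-\epsilon_0$.
\end{cor}

\begin{proof}
The integral $T\ep_T^{ij}=\int_0^TX_t^j\,dW_t^i$ has bracket $T\wC^{jj}$. By \eqref{bern}, a union bound and \eqref{lam},
\begin{align*}
\P\Big(\|\ep_T\|_\infty>\tfrac45\la,\ \max_j\wC^{jj}\le\tfrac54\mm\Big)
&\le2d^2\exp\Big(-\frac{32\,T\la^2}{125\,\mm}\Big)\\
&\le2d^2\Big(\frac{\epsilon_0}{2d^2}\Big)^2\le\frac{\epsilon_0}2 .
\end{align*}
Combine this with Theorem \ref{RE} at level $\epsilon_0/2$.
\end{proof}

\section{Oracle inequalities and error bounds}\label{sec4}

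On the event of Corollary \ref{event}, both estimators can be read off from their optimality conditions.

\subsection{Bounds for the Lasso estimator}
The oracle inequality does not require $A_0$ to be sparse.

\begin{theo}\label{lasso}
Let $s_0\ge1$, $\epsilon_0\in(0,1)$ and $T\ge T_*(\epsilon_0/2,100s_0)$, and assume \eqref{lam}. With probability at least $1-\epsilon_0$,
\[
\|(\AL-A_0)X\|_{L^2}^2\le\inf_{\|A\|_0\le s_0}\Big\{\|(A-A_0)X\|_{L^2}^2+\frac{16}{3\kk}\|A\|_0\la^2\Big\}.
\]
\end{theo}

\begin{proof}
We work on $\mathcal E(100s_0)$. Let $\|A\|_0\le s_0$, and put $\de=\AL-A$ and $G=\langle(\AL-A_0)X,\de X\rangle_{L^2}$. Since $-\nabla\LT(\AL)$ is a subgradient of $\la\|\cdot\|_1$ at $\AL$,
\[
G+\langle\ep_T,\de\rangle_{\mathrm F}=\langle\nabla\LT(\AL),\de\rangle_{\mathrm F}\le\la\big(\|A\|_1-\|\AL\|_1\big).
\]
Using \eqref{l1} and $\|\ep_T\|_\infty\le\frac45\la$, we deduce that
\begin{equation}\label{basic}
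G+\frac\la5\|\de\|_1\le2\la\sqrt{\|A\|_0}\,\|\de\|_2 .
\end{equation}
Moreover,
\[
\|(\AL-A_0)X\|_{L^2}^2-\|(A-A_0)X\|_{L^2}^2=2G-\|\de X\|_{L^2}^2 .
\]
If $G<0$, there is nothing to prove. Otherwise \eqref{basic} gives $\|\de\|_1^2\le100s_0\|\de\|_2^2$. Then \eqref{re} applies to $\de$, and
\[
2G-\|\de X\|_{L^2}^2\le4\la\sqrt{\|A\|_0}\,\|\de\|_2-\frac34\kk\|\de\|_2^2\le\frac{16}{3\kk}\|A\|_0\la^2 .\qedhere
\]
\end{proof}

\begin{cor}\label{lassocor}
If in addition $\|A_0\|_0\le s_0$, then on the same event $\de=\AL-A_0$ satisfies
\[
\|\de X\|_{L^2}^2\le\frac{16}{3\kk}s_0\la^2,\qquad
\|\de\|_2^2\le\frac{64}{9\kk^2}s_0\la^2,\qquad
\|\de\|_1\le\frac{20}{3\kk}s_0\la .
\]
\end{cor}

\begin{proof}
Taking $A=A_0$ above gives the first bound. Now $G=\|\de X\|_{L^2}^2\ge0$, so \eqref{re} applies to $\de$ and gives the second. Finally, \eqref{basic} yields $\frac\la5\|\de\|_1\le2\la\sqrt{s_0}\|\de\|_2-\frac34\kk\|\de\|_2^2\le4s_0\la^2/(3\kk)$.
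\end{proof}

\subsection{Bounds for the Dantzig estimator}

\begin{theo}\label{dantzig}
Let $\|A_0\|_0\le s_0$, $\epsilon_0\in(0,1)$ and $T\ge T_*(\epsilon_0/2,4s_0)$, and assume \eqref{lam}. With probability at least $1-\epsilon_0$, the error $\de=\AD-A_0$ satisfies
\[
\|\de X\|_{L^2}^2\le\frac{18}{\kk}s_0\la^2,\qquad
\|\de\|_2^2\le\frac{24}{\kk^2}s_0\la^2,\qquad
\|\de\|_1\le\frac{10}{\kk}s_0\la .
\]
\end{theo}

\begin{proof}
On $\mathcal E(4s_0)$ the matrix $A_0$ is feasible, because $\nabla\LT(A_0)=\ep_T$. Hence $\|\AD\|_1\le\|A_0\|_1$, and \eqref{l1} gives $\|\de\|_1\le2\sqrt{s_0}\|\de\|_2$. Also $\|\de\wC\|_\infty=\|\nabla\LT(\AD)-\ep_T\|_\infty\le\frac95\la$. By \eqref{re},
\[
\frac34\kk\|\de\|_2^2\le\|\de X\|_{L^2}^2\le\frac95\la\|\de\|_1\le\frac{18}5\la\sqrt{s_0}\,\|\de\|_2 .
\]
Thus $\|\de\|_2\le24\la\sqrt{s_0}/(5\kk)$, and the three bounds follow.
\end{proof}

\subsection{The theorems in their original form}
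Assumption (H) of \cite{CMP20} requires $A_0$ to be stable and of the form $P_0\Lambda P_0^{-1}$ with $\Lambda$ diagonal. Let $\mathfrak r_0$ be the smallest real part of an eigenvalue of $A_0$, and let $\mathfrak p_0=\|P_0\|_{\mathrm{op}}\|P_0^{-1}\|_{\mathrm{op}}\ge1$. For $1\le s\le d^2$ and $c_0>0$, the cone $\mathcal C(s,c_0)$ consists of the matrices $V\ne0$ such that $\|V\|_1$ is at most $1+c_0$ times the sum of the $s$ largest absolute entries of $V$. The observation time in \cite{CMP20} is
\begin{align*}
T_0(\epsilon_0,s,c_0)&=\mathfrak T_0\Big(\log d+2s\log\frac{21ed^2}{2s}+\log\frac2{\epsilon_0}\Big),\\
\mathfrak T_0&=\frac{144\,\mathfrak p_0\KK(c_0+2)^2\big(\kk+18(c_0+2)^2\KK\big)}{\mathfrak r_0\kk^2}.
\end{align*}
A sparsity level above $d^2$ is read as $d^2$, since a matrix has no more entries and the formula would otherwise eventually become negative.

\begin{theo}[{\cite[Theorems 3.3, 4.2 and 4.5]{CMP20}}]\label{CMP}
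Assume \textup{(H)}. Let $\gamma>0$, $\epsilon_0\in(0,1)$ and $\la\ge2\sqrt{(2\mm+\kk)\log(2d^2/\epsilon_0)/T}$. Each of the following holds with probability at least $1-\epsilon_0$.
\begin{itemize}
\item[(i)] If $T\ge T_0(\epsilon_0,s,c_0)$, then $\|VX\|_{L^2}^2\ge\frac12\kk\|V\|_2^2$ for all $V\in\mathcal C(s,c_0)$.
\item[(ii)] If $T\ge T_0(\epsilon_0/2,s_0,3+4/\gamma)$, then $\|(\AL-A_0)X\|_{L^2}^2$ is at most
\[
(1+\gamma)\inf_{\|A\|_0\le s_0}\Big\{\|(A-A_0)X\|_{L^2}^2+\frac{9(2+\gamma)^2}{2\kk\gamma(1+\gamma)}\|A\|_0\la^2\Big\}.
\]
\item[(iii)] Put $\kappa=48\mm/\kk+72$. If $\|A_0\|_0\le s_0$ and $T\ge T_0(\epsilon_0/2,\kappa s_0,3+4/\gamma)$, then $\|(\AD-A_0)X\|_{L^2}^2$ is at most
\[
(1+\gamma)\inf_{\|A\|_0=s_0}\Big\{\|(A-A_0)X\|_{L^2}^2+\frac{18}{\kk}\Big(\frac{(\gamma+2)^2}{4\gamma}+\kappa\Big)s_0\la^2\Big\}.
\]
\end{itemize}
\end{theo}

\begin{proof}
Only the constants remain to be compared; see Section \ref{sec51}.
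\end{proof}

The same comparison shows that Corollary \ref{lassocor} and Theorem \ref{dantzig} contain the prediction, $l_2$ and $l_1$ bounds of \cite[Corollaries 4.3 and 4.6]{CMP20}. These have constants $18$, $36$ and $24$, and assume $T\ge T_0(\epsilon_0/2,s_0,3)$ for the Lasso and $T\ge T_0(\epsilon_0/2,s_0,1)$ for the Dantzig estimator. As a step towards (iii), \cite[Corollary 4.3]{CMP20} also states that $\|\AL\|_0\le\kappa s_0$. We do not need this bound. Section \ref{sec52} shows that it can fail, and proves a version with $\KK$ in place of $\mm$.

\section{Remaining proofs}\label{sec5}

\subsection{Proof of Theorem \ref{CMP}}\label{sec51}
Multiplying \eqref{lyap} by $\Ci^{-1}$ and taking traces gives $2d\mathfrak r_0\le2\tr A_0=\tr\Ci^{-1}\le d/\kk$. Hence $\mathfrak T_0\ge5184(c_0+2)^4\KK^2/\kk$. The function $s\mapsto2s\log(21ed^2/(2s))$ increases on $[1,d^2]$, and its value at $s\wedge d$ is at least $(s\wedge d)\log(2d)$. Since $162\cdot11<5184$ and $\kk\le\mm\le\KK$, we conclude that
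\begin{equation}\label{compare}
T_0(\epsilon_0,s,c_0)\ge T_*(\epsilon_0,R)\qquad\text{whenever }1\le R\le(c_0+2)^4s .
\end{equation}

Every $V\in\mathcal C(s,c_0)$ satisfies $\|V\|_1^2\le(1+c_0)^2s\|V\|_2^2$, so (i) follows from Theorem \ref{RE}. The assumption on $\la$ implies \eqref{lam}. In (ii), Theorem \ref{lasso} applies by \eqref{compare}, as $100\le5^4$. Its bound is the smaller one, because $9(2+\gamma)^2/(2\gamma)\ge36>16/3$. In (iii), Theorem \ref{dantzig} applies by \eqref{compare}, and the stated bound is at least $18s_0\la^2/\kk$. \qed

\subsection{The size of the Lasso support}\label{sec52}
Nothing in this subsection is used above. We first show, by the argument of \cite{BRT09}, that under the assumptions of Corollary \ref{lassocor}
\[
\P\big(\|\AL\|_0\le174\,s_0\KK/\kk\big)\ge1-\epsilon_0 ;
\]
compare \cite[Corollary 3.7]{MW26}. The proof of Corollary \ref{event} shows that \eqref{finite} and $\mathcal E(100s_0)$ hold together with this probability. As $A_0$ is invertible, $s_0\ge d$, so $r=d$ in the proof of Theorem \ref{RE}. Applying the averaging argument to $B=\frac54\Ci-\wC$ gives $\|\wC\|_{\mathrm{op}}\le\frac{13}{10}\KK$. Put $\de=\AL-A_0$. On the support of $\AL$ the entries of $\nabla\LT(\AL)=\de\wC+\ep_T$ equal $\pm\la$. Therefore
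\[
\frac{\la^2}{25}\|\AL\|_0\le\|\de\wC\|_2^2\le\frac{13}{10}\KK\|\de X\|_{L^2}^2\le\frac{13}{10}\KK\cdot\frac{16}{3\kk}s_0\la^2,
\]
as claimed.

To see that $\KK$ cannot be replaced by $\mm$, let $d\ge18$ and consider
\begin{align*}
dX^i_t&=-\tfrac12X^i_t\,dt+dW^i_t&&(i\le16),\\
dX^j_t&=\Big(-\tfrac14X^j_t+\tfrac3{16}\sum_{i\le16}X^i_t\Big)dt+dW^j_t&&(j>16).
\end{align*}
Assumption (H) holds and we may take $s_0=17d$. By \eqref{lyap}, the stationary law is that of $X^j=\frac14\sum_{i\le16}X^i+\sqrt2(Z+Z_j)$, $j>16$, where $X^1,\dots,X^{16}$, $Z$ and the $Z_j$ are independent standard normal variables. Thus $\mm=5$ and $\kk\ge\frac12$ for every $d$.

For fixed $\la$ and $T\to\infty$, the estimator $\AL$ converges in probability to the unique minimiser $A^\la$ of $\frac12\langle(A-A_0)\Ci,A-A_0\rangle_{\mathrm F}+\la\|A\|_1$. Choose $\la$ so small that $A^\la$ has the signs of $A_0$ on the support of $A_0$. Fix a row $j>16$. By symmetry, the entries $A^\la_{jl}$ with $l>16$ and $l\ne j$ are equal. Suppose that they vanish, and let $g$ be row $j$ of $(A^\la-A_0)\Ci$. Optimality gives $g_j=-\la$, $g_i=\la$ for $i\le16$, and $|g_l|\le\la$. However,
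\[
\E[X^l\mid X^1,\dots,X^{16},X^j]=\frac12X^j+\frac18\sum_{i\le16}X^i,
\]
so $g_l=\frac12g_j+\frac18\sum_{i\le16}g_i=\frac32\la$, a contradiction. Hence $\|\AL\|_0\ge(d-16)(d-17)$ with probability tending to one, whereas $s_0\mm/\kk\le170d$.

\end{document}
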